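# Dual Decomposition for Nonconvex DSL Spectrum Management with Channel-Independent Iteration Counts and Order-Optimal Duality Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic spectrum management (DSM) limits crosstalk in digital subscriber line (DSL) networks by coordinating the spectra of $N$ users over $K$ tones. Tsiaflakis, Necoara, Suykens and Moonen proved that smoothed dual decomposition solves a convex approximation of this problem to duality gap $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. Their iteration count is proportional to $K$, and the power budgets hold only approximately. We extend the guarantee to the nonconvex problem itself and meet the budgets exactly.

Let $\bar w_1\ge\dots\ge\bar w_N$ be the user weights, with rates measured in nats per symbol, and let $W$ be their sum. Without spectral masks, a randomized multiplier update with no stepsize reaches expected duality gap $\epsilon+5W$ in $\mathcal O(1+W/\epsilon)$ sweeps over the tones, up to one logarithmic factor. Thus, for every channel, $\mathcal O(\log K)$ sweeps come within a constant number of bits per user and symbol of the global optimum. With exact masks, we reach expected gap $\epsilon+2\sum_n\bar w_n\sqrt{\min(n,K)}$. Both additive terms vanish for the convex approximation. For the nonconvex problem both are optimal up to absolute constants, for all weights, all $K$ and all $N\ge2$.

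## I. Introduction

Lines in the same DSL cable bundle disturb each other through crosstalk. Spectrum level DSM counters this by choosing all transmit spectra jointly. Its central problem is constrained weighted rate sum maximization (cWRS), which is nonconvex and NP-hard [2]. Dual decomposition [3], [4] puts a price on the power of each user and thereby splits cWRS into one subproblem per tone. These subproblems dominate the cost, so we count *sweeps*, a sweep being $K$ subproblem solutions.

Tsiaflakis, Necoara, Suykens and Moonen [1] replaced the usual subgradient update of the prices by the smoothing scheme of [5]. Their main result [1, Theorem 2] is an $\mathcal O(1/\epsilon)$ bound for the convex approximation used by the CA-DSB algorithm [6]. For cWRS itself, they point out that the smoothed dual can be nondifferentiable and that optimal prices can produce badly infeasible spectra. They treat the second difficulty with an interleaving heuristic.

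In this paper we remove the convexity assumption. Our results cover cWRS and its convex approximation together.

1. Theorem 1 gives an iteration count that does not depend on the channel and depends only logarithmically on $K$. The total power constraints hold exactly, and masks, if present, hold up to a chosen tolerance.
2. Theorem 2 meets the masks exactly as well.
3. Theorem 3 shows that the residual gaps for cWRS, without masks and with exact masks, cannot be improved by more than a constant factor.

To our knowledge, these are the first bounds of this order on the duality gap of cWRS that hold uniformly over all channels. We also know of no earlier method that reaches such a gap in logarithmically many sweeps.

Section II gives the system model, and Section III states the problem and reviews earlier guarantees. Section IV develops the new dual decomposition method. Section V treats exact masks, and Section VI constructs the worst-case scenarios.

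## II. System Model

There are $N$ users and $K$ tones. User $n$ transmits with power $s_k^n\ge0$ on tone $k$, and $\mathbf s_k=(s_k^1,\dots,s_k^N)$. Let $h_k^{n,m}$ be the channel from transmitter $m$ to receiver $n$, $\sigma_k^n>0$ the noise power, $\Gamma$ the SNR gap and $f_s$ the symbol rate. Given weights $w_n>0$, put $\bar w_n=w_nf_s/\ln2$ and $W=\sum_n\bar w_n$. With crosstalk treated as noise, the weighted rate on tone $k$ is

$$
b_k(\mathbf s)=\sum_n\bar w_n\ln\Big(1+\frac{|h_k^{n,n}|^2s^n/\Gamma}{\sum_{m\ne n}|h_k^{n,m}|^2s^m+\sigma_k^n}\Big).\tag{1}
$$

We make no assumption on the size of the channel gains or on how they vary with $k$. We write $\circ$ for the componentwise product and $[x]^+=\max(x,0)$.

## III. Dynamic Spectrum Management

### A. Dynamic spectrum management problem

Let $\mathbf P>0$ be the vector of power budgets and $\mathcal S_k=\{\mathbf s:0\le s^n\le s_k^{n,\mathrm{mask}}\}$. The masks are positive and may be infinite. We consider

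$$
f^*=\max\Big\{\sum_kb_k(\mathbf s_k):\ \mathbf s_k\in\mathcal S_k,\ \sum_k\mathbf s_k\le\mathbf P\Big\}.\tag{2}
$$

With the utilities (1), this is cWRS. The convex approximation of CA-DSB is (2) with the concave utilities

$$
b_k(\mathbf s)=\sum_n\bar w_n\ln\Big(\sum_m|\tilde h_k^{n,m}|^2s^m+\Gamma\sigma_k^n\Big)-\mathbf a_k^T\mathbf s-c_k,\qquad\mathbf a_k\ge0.\tag{3}
$$

With $\mathbf p=\mathbf P/K$, the dual function is

$$
g(\lambda)=\sum_kg_k(\lambda),\qquad g_k(\lambda)=\max_{\mathbf s\in\mathcal S_k}\ b_k(\mathbf s)-\lambda^T(\mathbf s-\mathbf p).\tag{4}
$$

Put $g^*=\inf_{\lambda>0}g(\lambda)\ge f^*$. As in optimal spectrum balancing [3], we assume a solver for the per-tone problems in (4). It may break ties by any fixed rule.

A *time-sharing solution* assigns to each tone a finitely supported probability distribution on $\mathcal S_k$, such that the mean total power is at most $\mathbf P$. Its *value* is its mean total utility. The achievable pairs of mean power and mean utility form a convex set, and zero power is strictly feasible. By Lagrange duality, $g^*$ is therefore the supremum of the values of time-sharing solutions.

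### B. Guarantees for dynamic spectrum management algorithms

For (3), Theorem 2 of [1] gives duality gap at most $\epsilon$ after

$$
\frac2\epsilon\sqrt{\Big(\sum_k1/\sigma_{\mathcal S_k}\Big)\Big(\sum_kD_{\mathcal S_k}\Big)}\tag{5}
$$

sweeps. Here $\sigma_{\mathcal S_k}$ and $D_{\mathcal S_k}$ are the convexity parameter and the maximum of a prox-function. The budgets may be violated by $\epsilon(\|\lambda^*\|+\sqrt{\|\lambda^*\|^2+2})$. For the Euclidean prox-function and equal boxes $[0,\mathbf s^{\max}]$, the count (5) equals $\sqrt2K\|\mathbf s^{\max}\|/\epsilon$. In [1] the boxes are also cut off at $\mathbf P$. This only lowers $g$, so our upper bounds apply to that dual function too.

Other smoothing methods have the same order $\mathcal O(1/\epsilon)$ [7], [8], and faster rates hold under strong convexity [9]. A logarithmic dependence on $\epsilon$ is obtained by interior-point decomposition [10] and by cutting-plane methods with certificates [11]. Their iteration counts grow polynomially with the dimensions, in the latter case as $N\log(1/\epsilon)$. The primal guarantees of all these methods use convexity.

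For cWRS, the duality gap per tone vanishes as the frequency grid is refined [2], [4]. Luo and Zhang [12] bounded it by $\mathcal O(1/\sqrt K)$ for Lipschitz channels, which is $\mathcal O(\sqrt K)$ in the scaling of (2). The Shapley–Folkman lemma gives about $N$ times the nonconvexity of one tone [13], [14], and Bi and Tang [15] refined this estimate and applied it to DSM. The nonconvexity of (1) can be of order $W\ln(\mathrm{SNR})$, so the general estimate is of order $NW\ln(\mathrm{SNR})$. We obtain $5W$ without masks and at most $2W\sqrt N$ with masks.

## IV. Dual Decomposition Without Convexity

### A. A property shared by cWRS and its convex approximation

The following property takes the place of concavity. Its convexity part is smoothness relative to the logarithmic barrier, in the sense of [16].

**Definition 1.** Let $\beta_1,\dots,\beta_N>0$ and $\beta=\sum_n\beta_n$. A continuously differentiable function $b$ on $\mathbb R_+^N$ is *regular with constants $\beta_n$* if $b(\mathbf s)-\sum_n\beta_n\ln s^n$ is convex and nonincreasing in every coordinate on the open orthant.

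**Lemma 1.** *The utilities (1) are regular with $\beta_n=\bar w_n$, and the utilities (3) are regular with $\beta_n=W$. If $b$ is regular, then $q^n(\mathbf s):=\beta_n-s^n\partial_nb(\mathbf s)\ge0$, and for all $\mathbf s\ge0$ and $\theta>0$,*

$$
b(\theta\circ\mathbf s)\ge b(\mathbf s)+\sum_n\big[\beta_n\ln\theta^n-q^n(\mathbf s)(\theta^n-1)\big].\tag{6}
$$

*Proof.* Reciprocals of positive affine functions are log-convex, and log-convexity is preserved by sums and products. For (1), let $A(\mathbf s)$ denote interference plus noise. Then

$$
\ln\big(1+\gamma s^n/A(\mathbf s)\big)-\ln s^n=\ln\big(1/s^n+\gamma/A(\mathbf s)\big)
$$

is convex and nonincreasing for $\gamma\ge0$. For (3), the same holds for $-\mathbf a_k^T\mathbf s$ and for

$$
\ln\Big(\sum_m\gamma_ms^m+\sigma\Big)-\sum_m\ln s^m=\ln\Big(\sum_m\frac{\gamma_m}{\prod_{j\ne m}s^j}+\frac{\sigma}{\prod_js^j}\Big).
$$

For $\mathbf s>0$, monotonicity gives $q^n\ge0$, and (6) is the gradient inequality for the convex function in Definition 1. Both extend to $\mathbf s\ge0$ by continuity. ∎

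Inequality (6) is related to the lower bound used in SCALE [17], and it separates over the users. In particular,

$$
b(\theta\circ\mathbf s)\ge b(\mathbf s)+\sum_n\beta_n\ln\theta^n\qquad\text{for }0<\theta\le1.\tag{7}
$$

From now on all $b_k$ are regular with the same constants. Since $s^n\partial_nb_k\le\beta_n$, the maximum in (4) is attained for every $\lambda>0$.

### B. A dual decomposition approach for regular utilities

We first assume that there are no masks. They are reinstated in Theorem 1.

**Rescaling.** Suppose we are given spectra $\mathbf s_1,\dots,\mathbf s_m$ on tones $k_1,\dots,k_m$, and a budget $\mathbf Q>0$. Let $q_i^n=q^n(\mathbf s_i)$, computed for $b_{k_i}$. User $n$ multiplies $s_i^n$ by

$$
\theta_i^n=\frac{\beta_n}{q_i^n+\nu_ns_i^n},
$$

where $\nu_n\ge0$ is the smallest number for which $\sum_i\theta_i^ns_i^n\le Q^n$. This is one scalar water-filling search per user. Define

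$$
F_n(\nu)=\nu Q^n+\sum_i\Big[q_i^n-\beta_n-\beta_n\ln\frac{q_i^n+\nu s_i^n}{\beta_n}\Big].
$$

Substituting $\theta_i$ into (6) and using $\nu_n(\sum_i\theta_i^ns_i^n-Q^n)=0$ gives

$$
\sum_ib_{k_i}(\theta_i\circ\mathbf s_i)\ge\sum_ib_{k_i}(\mathbf s_i)+\sum_nF_n(\nu_n).\tag{8}
$$

**Multiplier updates.** Algorithm 1 updates the prices after every tone. Each user keeps weights on a list of candidate prices and observes only its own power. The update adapts the mixture method of Cover [18]; see also [19].

> **Algorithm 1** (multiplier updates along tones $k_1,\dots,k_T$)
>
> Put $J=\lceil\sqrt T\rceil$, $y_j=j^2/J^2$ and $\omega_j^n=1/J$ for $j=1,\dots,J$. For $t=1,\dots,T$:
>
> 1. Each user $n$ multiplies $\omega_j^n$ by $e^{-y_j}$ and normalizes its weights to sum 1.
> 2. Each user sets $x_t^n=\sum_j\omega_j^ny_j$ and $\lambda_t^n=\beta_nx_t^n/p^n$.
> 3. Let $\mathbf s_t$ solve (4) for tone $k_t$ at prices $\lambda_t$, and put $u_t^n=s_t^n/p^n$.
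> 4. Each user multiplies $\omega_j^n$ by $1+(y_j-x_t^n)u_t^n$.

Stationarity in step 3 gives $s_t^n\partial_nb_{k_t}(\mathbf s_t)=\lambda_t^ns_t^n$. Hence

$$
q^n(\mathbf s_t)=\beta_n-\lambda_t^ns_t^n=\beta_n(1-x_t^nu_t^n)\ge0.\tag{9}
$$

So step 4 keeps the weights positive, and by step 2 it preserves their sum. An update costs $\mathcal O(\sqrt T)$ operations per user.

The complete method runs Algorithm 1 twice, once for the dual solution and once for the primal solution.

> **Algorithm 2** (dual decomposition with $2I$ sweeps)
>
> 1. Put $T=KI$. Run Algorithm 1 on $T$ independent uniformly random tones, and let $\hat\lambda=\frac1T\sum_t\lambda_t$.
> 2. Run Algorithm 1 afresh on a uniformly random ordering of $I$ copies of every tone. Rescale the $T$ resulting spectra to the budget $I\mathbf P$. Every tone now has $I$ spectra.
> 3. If the utilities are concave, let $\hat{\mathbf s}_k$ be the average of the spectra of tone $k$. Otherwise pick one of them uniformly, independently for each tone, and rescale the selection to the budget $\mathbf P$ to obtain $\hat{\mathbf s}$.

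The analysis needs three lemmas. The first bounds the regret of each user.

**Lemma 2.** *For every tone sequence, every user $n$ and every $x\ge0$,*

$$
r_n(x):=\sum_{t=1}^T\Big[\ln\big(1+(x-x_t^n)u_t^n\big)-(x-x_t^n)\Big]\le2+\ln J.
$$

*Proof.* We drop the index $n$. Let $Z_t$ be the normalizing sum in step 1, and let $\omega_j$ be the weights just after that step. By Jensen's inequality, $1/Z_t=\sum_j\omega_je^{y_j}\ge e^{x_t}$. Round $t$ therefore multiplies weight $j$ by at least $e^{x_t-y_j}(1+(y_j-x_t)u_t)$. The weight starts at $1/J$ and never exceeds 1, so $r(y_j)\le\ln J$.

Next, $r'(y)=G(y)-T$, where $G(y)=\sum_tu_t/(1-x_tu_t+yu_t)$. By (9), $yG(y)$ is nondecreasing and at most $T$. Hence $r$ has a global maximizer $x^*\in[0,1]$. Moreover $G(y)\ge Tx^*/y$ for $y>x^*$, because $G(x^*)=T$ if $x^*>0$. For the smallest $y_j\ge x^*$,

$$
r(x^*)-r(y_j)\le T\int_{x^*}^{y_j}\Big(1-\frac{x^*}y\Big)dy\le2T\big(\sqrt{y_j}-\sqrt{x^*}\big)^2\le\frac{2T}{J^2}\le2.\qquad∎
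$$

The next lemma is the main estimate. Independent rounding is known to have a small cost when the blocks are coupled by a smooth penalty [20]. Here they are coupled by hard constraints, and the powers may have arbitrarily different scales.

**Lemma 3.** *Let $(k_i,\mathbf s_i)$, $i=1,\dots,m$, be independent, finitely supported random pairs with $\sum_i\mathbb E\,\mathbf s_i\le\mathbf Q$. Rescaling to the budget $\mathbf Q$ lowers the expected total utility by at most $5\beta$.*

*Proof.* By (8), it suffices to show $\mathbb E\inf_{\nu\ge0}F_n(\nu)\ge-5\beta_n$. We drop $n$. After dividing $F$, $q_i$ and $\nu$ by $\beta_n$, we may assume $\beta_n=1$.

Since $-\ln y\ge1-y$, we have $F(\nu)\ge\nu(Q-\sum_is_i)$, so $\mathbb EF\ge0$. The function $\mathbb EF$ is convex and lower semicontinuous, is finite for $\nu>0$, and tends to infinity with $\nu$. Let $\mu\ge0$ be a minimizer, and put

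$$
Y_i=\frac{s_i}{q_i+\mu s_i},\qquad\bar y=\sum_i\mathbb EY_i.
$$

Then $\mu Y_i\le1$. Optimality of $\mu$ gives $\bar y\le Q$, with equality if $\mu>0$. Hence, for $t\ge-\mu$,

$$
F(\mu)-F(\mu+t)\le Z(t):=\sum_i\ln(1+tY_i)-t\bar y.
$$

As $\mathbb EF(\mu)\ge0$, it remains to prove $\mathbb E\sup_{t\ge-\mu}Z(t)\le5$. We may assume $\bar y>0$.

*Positive $t$.* Put $U(t)=tZ'(t)=\sum_iz_i-t\bar y$, where $z_i=tY_i/(1+tY_i)\in[0,1]$. Then $\sup_{t\ge0}Z\le\int_0^\infty[U(t)]^+\,dt/t$, and

$$
\mathbb EU=-V,\qquad V(t)=\sum_i\mathbb E\frac{(tY_i)^2}{1+tY_i}\ge\sum_i\mathbb Ez_i^2.
$$

By independence, $\mathbb E[U]^+\le\frac12\mathbb E|U+V|\le\frac12\sqrt V$.

For a second bound, use $2^z\le1+z\ln2+(1-\ln2)z^2$ on $[0,1]$. It gives $\mathbb E\,2^U\le e^{-(2\ln2-1)V}$. Since $[y]^+\le2^y/(e\ln2)$, we get $\mathbb E[U]^+\le0.54e^{-0.38V}$.

Finally, $V(t)/t$ is increasing, so $dt/t\le dV/V$. Thus

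$$
\mathbb E\sup_{t\ge0}Z\le\int_0^1\frac{dV}{2\sqrt V}+\int_1^\infty0.54e^{-0.38V}dV<2.
$$

*Negative $t$.* For $0\le t\le\mu$ we have $tY_i\le1$ and

$$
Z(-t)\le\tilde Z(t):=t\bar y-\sum_i\big(tY_i+t^2Y_i^2/2\big).
$$

Now put $U=t\tilde Z'(t)=t\bar y-\sum_iz_i$, where $z_i=tY_i+t^2Y_i^2\in[0,2tY_i]$. Then $\mathbb EU=-V$ with $V=t^2\sum_i\mathbb EY_i^2$, and $\sum_i\mathbb Ez_i^2\le4V$. As before, $\mathbb E[U]^+\le\sqrt V$.

From $e^{-z}\le1-z+z^2/2$ for $z\ge0$ we get $\mathbb Ee^{U/4}\le e^{-V/8}$. Hence $\mathbb E[U]^+\le(4/e)e^{-V/8}$. Here $dt/t=dV/(2V)$, so

$$
\mathbb E\sup_{0\le t\le\mu}Z(-t)\le\int_0^4\frac{dV}{2\sqrt V}+\frac1{2e}\int_4^\infty e^{-V/8}dV<3.
$$

Both suprema are nonnegative, and adding the two bounds completes the proof. ∎

Lemma 3 also shows that a random subset of the tones has nearly its proportional share of the dual optimum.

**Lemma 4.** *Let $k_1,\dots,k_m$ be drawn uniformly without replacement from $I$ copies of every tone. Then*

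$$
\mathbb E\inf_{\lambda>0}\sum_{i=1}^mg_{k_i}(\lambda)\ge\frac mKg^*-5\beta.
$$

*Proof.* First draw with replacement. Take a time-sharing solution of value $v$, and draw $\mathbf s_i$ from its distribution for tone $k_i$. The pairs $(k_i,\mathbf s_i)$ are independent, with mean power at most $\mathbf p$ and mean utility $v/K$. Rescale them to the budget $m\mathbf p$. By weak duality and Lemma 3, the expected infimum is at least $mv/K-5\beta$. Now let $v\to g^*$.

To remove the replacement we use Hoeffding's comparison [21], through the coupling in [22]. Draw copies independently until $m$ distinct ones have appeared, and call this set $S$. It is a uniform $m$-subset, and it contains the first $m$ draws. Given $S$, symmetry shows that each member occurs once on average among those draws. The infimum is a concave function of the multiplicities of the tones. By Jensen's inequality, its expectation for $S$ is at least its expectation for the first $m$ draws. ∎

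We can now prove the main result.

**Theorem 1.** *Let the utilities be regular and let $I\ge1$. Put $\Delta=0$ if they are concave and $\Delta=5\beta$ otherwise.*

*(a) Without masks, Algorithm 2 uses $2I$ sweeps and returns $\hat\lambda>0$ and spectra with $\sum_k\hat{\mathbf s}_k\le\mathbf P$ such that*

$$
\mathbb E\Big[g(\hat\lambda)-\sum_kb_k(\hat{\mathbf s}_k)\Big]\le\frac{\beta\,\big(10+6\ln(KI)\big)}{I}+\Delta.\tag{10}
$$

*(b) With masks, choose $\delta>0$. Apply Algorithm 2, with constants $(1+1/\delta)\beta_n$ and no masks, to*

$$
\tilde b_k(\mathbf s)=b_k(\mathbf s)-\sum_n\frac{\beta_n}\delta B\big(\max(1,s^n/s_k^{n,\mathrm{mask}})\big),\qquad B(z)=z-1-\ln z,
$$

*and clip the output at $1+\delta$ times the masks. Then the budgets hold exactly, and (10) holds with its right side multiplied by $1+1/\delta$.*

*Proof.* (a) Put $L=\beta(2+\ln J)$.

*The dual solution.* Fix $\nu>0$ and put $x^n=\nu_np^n/\beta_n$. In the definition of $g_{k_t}(\nu)$, use the point $\theta\circ\mathbf s_t$ with $\theta^n=1/(1+(x^n-x_t^n)u_t^n)$. By (6) and (9),

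$$
g_{k_t}(\nu)\ge g_{k_t}(\lambda_t)-\sum_n\beta_n\Big[\ln\big(1+(x^n-x_t^n)u_t^n\big)-(x^n-x_t^n)\Big].
$$

Summing over $t$ and applying Lemma 2 gives $\sum_tg_{k_t}(\lambda_t)\le\sum_tg_{k_t}(\nu)+L$. In the first run, $k_t$ is uniform and independent of $\lambda_t$. Take expectations, use the convexity of $g$, and minimize over $\nu$ to obtain

$$
\mathbb E\,g(\hat\lambda)\le g^*+L/I.\tag{11}
$$

*The primal solution.* In the second run the budget is $T\mathbf p$. By (9),

$$
F_n(\nu)=\sum_t\lambda_t^n(p^n-s_t^n)-\beta_n\,r_n(\nu p^n/\beta_n).
$$

By (8) and Lemma 2, the rescaled spectra have total utility at least $\sum_tg_{k_t}(\lambda_t)-L$.

Condition on the rounds before $t$. Then $\lambda_t$ is fixed, and $k_t$ is uniform among the $m=T-t+1$ remaining copies. Unconditionally, these copies form a uniform $m$-subset. Lemma 4 gives

$$
\mathbb E\,g_{k_t}(\lambda_t)\ge\frac1m\,\mathbb E\inf_{\lambda>0}\sum_{\tau\ge t}g_{k_\tau}(\lambda)\ge\frac{g^*}K-\frac{5\beta}m.
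$$

Give each of the $I$ rescaled spectra of a tone probability $1/I$. This is a time-sharing solution, and summing over $t$ shows that its expected value is at least

$$
g^*-\frac{5\beta(1+\ln T)+L}I.\tag{12}
$$

In the concave case, step 3 loses nothing. Otherwise it loses at most $5\beta$ in expectation, by Lemma 3. Combining (11) and (12) and using $J^2\le2T$ proves (10).

(b) The function $\ln s+B(\max(1,s/s^{\mathrm{mask}}))$ equals $\ln s$ up to the mask and continues along its tangent. It is therefore concave and increasing, so $\tilde b_k$ is regular with the stated constants. Also, $\tilde b_k$ is concave whenever $b_k$ is.

We have $\tilde b_k\le b_k$, with equality on $\mathcal S_k$. Hence the unmasked dual function of the $\tilde b_k$ is at least $g$. For $s^n\ge(1+\delta)s_k^{n,\mathrm{mask}}$,

$$
s^n\partial_n\tilde b_k\le\beta_n-\frac{\beta_n}\delta\Big(\frac{s^n}{s_k^{n,\mathrm{mask}}}-1\Big)\le0,
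$$

so clipping does not lower $\tilde b_k$. The gap for the $b_k$ is thus at most the gap for the $\tilde b_k$, and (a) applies. ∎

By (10), expected gap $\epsilon+\Delta$ is reached in

$$
\mathcal O\Big(\big(1+\tfrac\beta\epsilon\big)\log\big(2K(1+\tfrac\beta\epsilon)\big)\Big)
$$

sweeps, with $\beta=W$ for cWRS and $\beta=NW$ for CA-DSB. In contrast with (5), the number of tones enters only through the logarithm. For cWRS without masks, $\mathcal O(\log 2K)$ sweeps give expected gap at most $6W$. This corresponds to fewer than nine bits per user and symbol, counted over all tones together. The bound includes the symmetric crosstalk scenarios of [1, Section V].

**Remark.** The gap in (a) is nonnegative and can be evaluated with one more sweep. By Markov's inequality, the best of $\ell$ runs is within twice the bound with probability at least $1-2^{-\ell}$. The same holds in (b) for the gap of the $\tilde b_k$.

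## V. A Rounding Procedure for Recovering the Primal Solution Under Exact Masks

A user that transmits at its mask cannot scale up, so Lemma 3 does not apply under exact masks. We therefore compute a time-sharing solution and round it in a way that keeps the total powers balanced.

The first step is the classical center-of-gravity method with a certificate, as in [11]. We include the argument to show that its constants do not depend on the channel.

**Lemma 5.** *For $0<\epsilon\le K\beta$, at most $\lceil3N\ln(2K\beta/\epsilon)\rceil$ sweeps give $\hat\lambda>0$ and a time-sharing solution of value at least $g(\hat\lambda)-\epsilon$.*

*Proof.* Put $\Lambda_n=K\beta_n/P^n$ and $\xi=\epsilon/(2K\beta)$, and start from the box $[0,2\Lambda]$. In iteration $i$, solve all tones at the centroid $\lambda_i$ of the current set. Let $v_i$ be the total utility and $\mathbf d_i=\mathbf P-\sum_k\mathbf s_k(\lambda_i)\le\mathbf P$. If $\mathbf d_i=0$, we are done. Otherwise keep the part of the set where $\mathbf d_i^T(\lambda-\lambda_i)\le0$. Let $\hat\lambda$ be the iterate with the smallest value of $g$.

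A cut through the centroid retains at most a fraction $1-1/e$ of the volume [23]. The final set therefore has relative volume below $\xi^N$. For each $\lambda\in[0,\Lambda]$, the box $\lambda+[0,2\xi\Lambda]$ then contains a point $\lambda'$ removed by some cut $i$, and

$$
v_i+\lambda^T\mathbf d_i\ge g(\lambda_i)-\mathbf d_i^T(\lambda'-\lambda)\ge g(\hat\lambda)-2\xi\Lambda^T\mathbf P=g(\hat\lambda)-\epsilon.
$$

By linear programming duality, some mixture of the iterations has mean utility $\bar v$ and mean powers $\bar P^n$ with

$$
\bar v-\sum_n\Lambda_n[\bar P^n-P^n]^+\ge g(\hat\lambda)-\epsilon.
$$

Whenever $\bar P^n>P^n$, multiply all powers of user $n$ by $P^n/\bar P^n$. By (7), this costs at most $K\beta_n\ln(\bar P^n/P^n)\le\Lambda_n(\bar P^n-P^n)$. ∎

Approximate centroids [24] give the same order of sweeps with polynomial work between them.

Order the users so that $\beta_1\ge\dots\ge\beta_N$. Write a time-sharing solution as probabilities $x_{kj}$ of spectra $\mathbf s_{kj}$, and call a variable *open* if it lies in $(0,1)$. We round by the sub-isotropic random walk of Bansal and Garg [25], [26]. The next lemma is a version of their covariance lemma.

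**Lemma 6.** *Let $\mathcal V\subseteq\mathbb R^a$ be a subspace of dimension at least $a/4$. There is a nonzero $\mathbf U\succeq0$ with range in $\mathcal V$ and $\mathbf U\preceq4\operatorname{diag}(\mathbf U)$.*

*Proof.* Otherwise the minimax theorem gives $\mathbf G\succeq0$ with $\mathbf v^T\mathbf G\mathbf v>4\mathbf v^T\operatorname{diag}(\mathbf G)\mathbf v$ for all unit vectors $\mathbf v\in\mathcal V$. After adding a small multiple of the identity, we may assume that $\mathbf D=\operatorname{diag}(\mathbf G)$ is positive definite. Then $\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}\succeq0$ has trace $a$ and at least $a/4$ eigenvalues greater than 4, which is impossible. ∎

> **Algorithm 3** (rounding under exact masks)
>
> While there are $a>0$ open variables:
>
> 1. Let $\mathcal V$ consist of the vectors $\mathbf v$ on the open variables with $\sum_jv_{kj}=0$ for all $k$, and $\sum_{k,j}v_{kj}s_{kj}^n=0$ for all users $n\le a/4$.
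> 2. Find $\mathbf U=\sum_l\mathbf v_l\mathbf v_l^T$ as in Lemma 6, with nonzero $\mathbf v_l\in\mathcal V$. Let $t_l^\pm>0$ be the largest steps for which all entries of $\mathbf x\pm t_l^\pm\mathbf v_l$ lie in $[0,1]$.
> 3. Choose $l$ with probability proportional to $1/(t_l^+t_l^-)$. Move to $\mathbf x\pm t_l^\pm\mathbf v_l$ with probability $t_l^\mp/(t_l^++t_l^-)$.
>
> Each tone now has one spectrum. For user $n$, consider the first moment at which $a<4n$. Let $\mathcal K_n$ be the tones that then had open variables, and let $Q^n$ be the mean power of user $n$ on these tones at that moment. If its final power on $\mathcal K_n$ exceeds $Q^n$, clip its powers on $\mathcal K_n$ at a common level so that they sum to $Q^n$.

A tone with an open variable has at least two, so $\dim\mathcal V\ge a-a/2-a/4$ and Lemma 6 applies. Every step closes a variable, so the walk terminates. No per-tone problems are solved.

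**Theorem 2.** *Let the utilities be regular and $0<\epsilon\le K\beta$. With $\lceil3N\ln(2K\beta/\epsilon)\rceil$ sweeps one obtains $\hat\lambda$ and spectra that satisfy all constraints of (2) exactly, such that*

$$
\mathbb E\Big[g(\hat\lambda)-\sum_kb_k(\hat{\mathbf s}_k)\Big]\le\epsilon+2\sum_n\beta_n\sqrt{\min(n,K)}.\tag{13}
$$

*For concave utilities the last sum can be omitted.*

*Proof.* Take the solution of Lemma 5. For concave utilities, return its mean spectra. Otherwise apply Algorithm 3.

The walk is a martingale, so it preserves the expected utility. It preserves the mean power of user $n$ exactly until $a<4n$. The clipped spectra are therefore feasible.

Fix $n$ and condition on the history up to that moment. Put $m=|\mathcal K_n|\le\min(2n,K)$ and $Q=Q^n$. If $Q=0$, no clipping occurs, so assume $Q>0$. Let $X_k$ be the final power of user $n$ on tone $k$ before clipping, and define

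$$
M(t)=\#\{k\in\mathcal K_n:X_k>t\},\qquad\bar M(t)=\mathbb EM(t).
$$

Then $\int_0^\infty\bar M\,dt=Q$.

The conditional covariance of each step is a multiple of its matrix $\mathbf U$. Martingale increments are orthogonal, so the covariance of the final vector $\mathbf x$ is at most four times its own diagonal. Since $M(t)$ is a sum of entries of this 0–1 vector, $\operatorname{Var}M(t)\le4\bar M(t)$. Hence $\mathbb E[M(t)-\bar M(t)]^+\le\sqrt{\bar M(t)}$.

If clipping occurs at level $c$, then $\int_0^cM\,dt=Q$ and $c\ge Q/m$. Therefore

$$
\begin{aligned}
\sum_{k\in\mathcal K_n}\Big[\ln\frac{X_k}c\Big]^+&=\int_0^\infty\min\Big(\frac1c,\frac1t\Big)M(t)\,dt-\frac1c\int_0^\infty\bar M(t)\,dt\\
&\le\int_0^\infty\min\Big(\frac mQ,\frac1t\Big)[M(t)-\bar M(t)]^+dt.
\end{aligned}
$$

By the Cauchy–Schwarz inequality, the expectation of the last integral is at most

$$
\Big(\int_0^\infty\min\Big(\frac mQ,\frac1t\Big)^2dt\Big)^{1/2}Q^{1/2}=\sqrt{2m}\le2\sqrt{\min(n,K)}.
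$$

Multiply by $\beta_n$, sum over the users and apply (7) to obtain (13). ∎

## VI. Worst-Case Scenarios

We now show that the additive terms in (10) and (13) are necessary. No feasible spectra and prices can have a gap below $g^*-f^*$, so it suffices to bound this quantity from below.

**Theorem 3.** *Fix $N\ge2$, $K\ge1$ and $\bar w_1\ge\dots\ge\bar w_N$, and put $\Sigma=\sum_n\bar w_n\sqrt{\min(n,K)}$. Consider the supremum of $g^*-f^*$ over all cWRS instances with these parameters.*

*(a) Without masks, it lies between $W/21$ and $5W$.*

*(b) With masks, it lies between $2^{-14}\Sigma$ and $2\Sigma$.*

*Proof.* The upper bounds follow from Theorems 1 and 2 by letting $I\to\infty$ and $\epsilon\to0$.

For the lower bounds, take unit noise and write $\gamma_n$ for the direct power gain divided by $\Gamma$. We form groups of users with no crosstalk between groups, so their gaps add. Unused users and tones have zero gains.

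On each tone, a group is split into two sides. The crosstalk power gain is zero within a side and $H$ between the sides. If some user of one side has power at least $H^{-1/2}$, the other side has signal-to-interference-plus-noise ratios $\mathcal O(H^{-1/2})$. If no such user exists, the first side has ratios of that order. Thus, up to $o(1)$ as $H\to\infty$, the primal optimum is at most the value obtained by giving each tone to one side.

*Pairs.* Put users $2i-1$ and $2i$ on opposite sides of one tone, and write $w=\bar w_{2i-1}$. The first user has gain 1 and budget $1/2$. The second has budget 1 and a gain for which its weighted rate at power 1 is $w\ln(3/2)$. The primal optimum is $w\ln(3/2)+o(1)$.

Letting each user transmit at power 1 half of the time gives value $\frac w2(\ln2+\ln(3/2))$. The gap is at least $\frac w2\ln(4/3)-o(1)$, which exceeds $w/7$ for large $H$. The first members of the complete pairs have total weight at least $W/3$. This proves (a). The construction is unchanged by masks equal to 1.

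*Groups of $64m$ users on $m\le K$ tones.* Draw $32m$ independent uniform vectors $\mathbf a_i\in\{\pm1\}^m$. For fixed $\mathbf z\in\{\pm1\}^m$, the Paley–Zygmund inequality gives $\Pr(|\mathbf a_i^T\mathbf z|\ge\sqrt m/2)\ge3/16$. By Chernoff's bound, fewer than $3m$ vectors satisfy this with probability at most $e^{-3m/4}<2^{-m}$. So the vectors can be fixed such that

$$
\sum_i|\mathbf a_i^T\mathbf z|\ge\tfrac32m^{3/2}\qquad\text{for all }\mathbf z\in\{\pm1\}^m.\tag{14}
$$

Assign one user to each of $\mathbf a_i$ and $-\mathbf a_i$. The entries of its vector specify its side on each tone. All masks are 1 and all budgets are $m/2$.

Let $w$ be the smallest weight in the group and $\rho=w\ln2$. Choose $\gamma_n\le1$ with $\bar w_n\ln(1+\gamma_n)=\rho$. Letting each side transmit at the mask half of the time is a time-sharing solution of value $\rho m$ per pair.

The function $\bar w_n\ln(1+\gamma_ns)$ is concave and has slope at least $\rho/2$ at $s=1$. It is therefore at most $\rho(1+s)/2$ on $[0,1]$. A user that receives $d$ tones thus obtains at most

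$$
\tfrac\rho2\big(d+\min(d,m/2)\big)=\rho d-\tfrac\rho2[d-m/2]^+.
$$

If tone $k$ is given to side $z_k$, the users of pair $i$ receive $(m\pm\mathbf a_i^T\mathbf z)/2$ tones. Together they obtain at most $\rho m-\frac\rho4|\mathbf a_i^T\mathbf z|$. By (14), the group has gap at least $\frac38\rho m^{3/2}-o(1)\ge wm^{3/2}/4$ for large $H$.

*Combining groups.* Split the users in order into groups $j=0,1,\dots$ of size $64m_j$, where $m_j=\min(2^j,K)$. Use the construction on every complete group.

Group $j+1$, complete or not, has at most $128m_j$ users. They satisfy $\min(n,K)\le256m_j$, and their weights are at most the smallest weight in group $j$. Their contribution to $\Sigma$ is therefore at most $2^{13}$ times the gap of group $j$. Group 0 contributes at most $512\bar w_1$, which is less than $2^{12}$ times the gap of the pair construction. One of the two instances thus has gap at least $2^{-14}\Sigma$. ∎

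For equal weights and $K\ge N$, exact masks therefore raise the worst-case gap from $\Theta(W)$ to $\Theta(W\sqrt N)$.

## VII. Conclusion

We have extended the dual decomposition guarantee of [1] from the convex approximation to the nonconvex cWRS problem. Without masks, logarithmically many sweeps give feasible spectra whose expected duality gap has the best possible worst-case order. With exact masks, the best possible order is $\sum_n\bar w_n\sqrt{\min(n,K)}$, and a balanced rounding procedure attains it.

The results count per-tone solutions and do not make the nonconvex per-tone problem easier. The iteration count in Theorem 2 is the classical cutting-plane count, and we claim no faster rate for a fixed convex instance as $\epsilon\to0$. The algorithms have not been tested numerically.
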